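# A short convergence proof for a finite element approximation of mildly nonlinear elliptic equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a convergence theorem of Chan and Glowinski for the homogeneous Dirichlet problem $Au+\phi(u)=f$ on a bounded polygon. The operator $A$ is continuous and coercive on $H^1_0$, and $f\in H^{-1}$. The function $\phi$ is continuous and nondecreasing, with $\phi(0)=0$ and no restriction on its growth. The theorem asserts that piecewise linear finite elements, with vertex quadrature for the nonlinear term, converge strongly in $H^1_0$ under the minimum angle condition. We estimate the error directly, using Jensen's inequality and one smooth truncation lemma, without compactness or weak limits. We also give a short proof that the equation is equivalent to a variational inequality, from which its unique solvability follows.

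## 1. INTRODUCTION

This note is concerned with the finite element approximation of

$$Au+\phi(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where

- $A:H^1_0(\Omega)\to H^{-1}(\Omega)$ is linear, continuous and coercive, and need not be symmetric;
- $\phi:\mathbb R\to\mathbb R$ is continuous and nondecreasing, with $\phi(0)=0$;
- $f\in H^{-1}(\Omega)$.

The main theorem of CHAN–GLOWINSKI [1, Theorem 3.2] deals with piecewise linear elements with vertex quadrature on a bounded polygon. It states that the approximate solutions converge strongly in $H^1_0(\Omega)$ if the angles of the triangles stay away from zero. The difficulty is that $u$ may be unbounded and $\phi$ may grow arbitrarily fast. The convex functional $j$ associated with $\phi$ is then in general neither finite nor continuous on $H^1_0(\Omega)$.

We prove the theorem under the same hypotheses. The proof rests on the fact that two one-sided bounds can replace the continuity of $j$:

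- vertex quadrature never underestimates $j$ on the finite element space;
- $u$ can be approximated by test functions with an arbitrarily small increase of $j$.

In Section 2 we prove the truncation lemma and treat the continuous problem. In Section 3 we prove the convergence theorem. In Section 4 we compare the argument with the original one. Beyond integration theory and elementary properties of $H^1_0$, we quote two textbook results, both stated below: the solvability of coercive variational inequalities in Hilbert space, and the interpolation error estimate for smooth functions.

The only earlier proof known to us at this level of generality is the original one, which is also presented in GLOWINSKI [1, Ch. IV]. Rates of convergence are available under stronger hypotheses. For example, VEXLER [1] treats non-Lipschitz nonlinearities for the Laplacian on convex domains, with $f\in L^2$ and exact integration.

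Our tools are classical, and our contribution is the way they are combined. Estimating the error by adding two variational inequalities is the method of FALK [1]. Its use with a quadrature rule that dominates $j$ is known for problems of friction type, where $j$ is finite and continuous; see ATKINSON–HAN [1, Ch. 11]. The sources of the ideas in Section 2 are given in Sec. 2.4.

## 2. THE CONTINUOUS PROBLEM

### 2.1. The equation and the associated variational inequality

Let $\Omega\subset\mathbb R^N$ be bounded and open, and let $\mathcal D(\Omega)=C_c^\infty(\Omega)$. The space $V=H^1_0(\Omega)$ is the closure of $\mathcal D(\Omega)$ in $H^1(\Omega)$, with the norm $\|v\|=\|\nabla v\|_{L^2}$. Its dual $V'$ has the norm $\|\cdot\|_*$. We are given $f\in V'$, a function $\phi$ as in Section 1, and a bilinear form $a(v,w)=\langle Av,w\rangle$ such that, for some $\alpha,\beta>0$,

$$a(v,v)\ge\alpha\|v\|^2,\qquad |a(v,w)|\le\beta\|v\|\,\|w\|\qquad\forall v,w\in V. \tag{2.1}$$

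For $g\in L^1(\Omega)$, the statement $g\in V'$ means that the form $v\mapsto\int_\Omega gv\,dx$ on $\mathcal D(\Omega)$ extends continuously to $V$. The extension is written $\langle g,\cdot\rangle$. Problem (1.1) is understood as follows:

$$\begin{cases}u\in V,\quad \phi(u)\in L^1(\Omega)\cap V',\\ a(u,v)+\langle\phi(u),v\rangle=\langle f,v\rangle\quad\forall v\in V.\end{cases}\tag{P}$$

Set

$$\Phi(t)=\int_0^t\phi(s)\,ds,\qquad j(v)=\int_\Omega\Phi(v)\,dx\in[0,+\infty].$$

The function $\Phi$ is convex, nonnegative and $C^1$, with $\Phi(0)=0$. In particular,

$$\phi(s)(t-s)\le\Phi(t)-\Phi(s),\qquad \Phi(\lambda t)\le\Phi(t)\qquad(s,t\in\mathbb R,\ 0\le\lambda\le1). \tag{2.2}$$

The variational inequality associated with (P) is

$$\begin{cases}u\in V,\quad j(u)<\infty,\\ a(u,v-u)+j(v)-j(u)\ge\langle f,v-u\rangle\quad\forall v\in V.\end{cases}\tag{$\pi$}$$

### 2.2. A smooth truncation

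For $n\ge1$, let $\tau_n(t)=n\tanh(t/n)$. This function is smooth, $|\tau_n|\le n$, $0\le\tau_n'\le1$, and $\tau_n(t)$ lies between $0$ and $t$. As $n\to\infty$, we have $\tau_n(t)\to t$ and $\tau_n'(t)\to1$ for every $t$.

**Lemma 2.1.** *Let $w\in V$. Then $\tau_n(w)\in V$, and:*

*(i) for each $n$ there are $z_k\in\mathcal D(\Omega)$ with $|z_k|\le n$ and $z_k\to\tau_n(w)$ in $V$ and a.e.;*

*(ii) $\tau_n(w)\to w$ in $V$ as $n\to\infty$.*

**Proof.** Choose $w_k\in\mathcal D(\Omega)$ converging to $w$ in $V$ and a.e., and put $z_k=\tau_n(w_k)$. Then $z_k\in\mathcal D(\Omega)$, $|z_k|\le n$, and $z_k\to\tau_n(w)$ in $L^2$ and a.e. Moreover,

$$\nabla z_k-\tau_n'(w)\nabla w=\tau_n'(w_k)\nabla(w_k-w)+\big(\tau_n'(w_k)-\tau_n'(w)\big)\nabla w .$$

Both terms on the right tend to $0$ in $L^2$, the second by dominated convergence. This proves that $\tau_n(w)\in V$, that $\nabla\tau_n(w)=\tau_n'(w)\nabla w$, and that (i) holds. The formula for the gradient gives (ii), again by dominated convergence. ∎

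**Corollary 2.1.** *If $u\in V$, $j(u)<\infty$ and $\varepsilon>0$, there is $v\in\mathcal D(\Omega)$ with*

$$\|v-u\|\le\varepsilon,\qquad j(v)\le j(u)+\varepsilon. \tag{2.3}$$

**Proof.** Apply the lemma to $w=u$, and fix $n$ with $\|\tau_n(u)-u\|<\varepsilon$. Since $\Phi$ is continuous and bounded on $[-n,n]$, we have $j(z_k)\to j(\tau_n(u))$. By (2.2), this limit is at most $j(u)$. Take $v=z_k$ with $k$ large. ∎

### 2.3. Equivalence and solvability of the two problems

**Theorem 2.1.** *Under the hypotheses of Sec. 2.1, problems (P) and $(\pi)$ are equivalent and have exactly one solution.*

**Proof.** **(i) (P) implies $(\pi)$.** Let $u$ solve (P). Take $v\in V$ with $j(v)<\infty$, and put $w=v-u$. The identity $\langle\phi(u),z\rangle=\int_\Omega\phi(u)z\,dx$ holds for $z\in\mathcal D(\Omega)$. Since $\phi(u)\in L^1\cap V'$, Lemma 2.1(i) and dominated convergence extend it to $z=\tau_n(w)$. Hence

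$$\int_\Omega\big[\Phi(v)-\phi(u)\tau_n(w)\big]\,dx=j(v)-\langle\phi(u),\tau_n(w)\rangle .$$

The integrand lies between $\Phi(v)$ and $\Phi(v)-\phi(u)w$, and converges a.e. to the latter. By (2.2), $\Phi(v)-\phi(u)w\ge\Phi(u)\ge0$. The integrand is therefore nonnegative, and Fatou's lemma and Lemma 2.1(ii) give

$$j(u)\le j(v)-\langle\phi(u),w\rangle=j(v)+a(u,v-u)-\langle f,v-u\rangle .$$

The choice $v=0$ shows that $j(u)<\infty$. Since the inequality in $(\pi)$ is trivial when $j(v)=\infty$, the function $u$ solves $(\pi)$.

**(ii) $(\pi)$ implies (P).** Let $u$ solve $(\pi)$, put $\ell=f-Au\in V'$, and let $v\in\mathcal D(\Omega)$. Testing $(\pi)$ with $u+t(v-u)$, where $0<t\le1$, gives

$$\int_\Omega\frac{\Phi(u+t(v-u))-\Phi(u)}{t}\,dx\ge\langle\ell,v-u\rangle .$$

As $t$ decreases from $1$ to $0$, convexity shows that the integrand decreases from $\Phi(v)-\Phi(u)\in L^1$ to $\phi(u)(v-u)$. By monotone convergence, this limit is integrable and

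$$\int_\Omega\phi(u)(v-u)\,dx\ge\langle\ell,v-u\rangle. \tag{2.4}$$

The case $v=0$ gives $u\phi(u)\in L^1$. Then $\phi(u)\in L^1$, because $|\phi(u)|\le u\phi(u)+\max_{[-1,1]}|\phi|$. We may thus rewrite (2.4) as

$$\int_\Omega\phi(u)v\,dx-\langle\ell,v\rangle\ \ge\ \int_\Omega\phi(u)u\,dx-\langle\ell,u\rangle\qquad\forall v\in\mathcal D(\Omega).$$

The left side is linear in $v$, and the right side is a finite constant. A linear form that is bounded below vanishes. Hence $\phi(u)\in V'$ and $\phi(u)=\ell$, which is (P).

**(iii) Existence and uniqueness.** We use the following classical theorem (LIONS–STAMPACCHIA [1]; for this form, see GLOWINSKI [1, Ch. I, Sec. 4]).

> Let $H$ be a real Hilbert space, $a$ a continuous coercive bilinear form on $H$, and $f\in H'$. Let $J:H\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and not identically $+\infty$. Then there is exactly one $u\in H$ with $J(u)<\infty$ and $a(u,v-u)+J(v)-J(u)\ge\langle f,v-u\rangle$ for all $v\in H$.

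The functional $j$ is convex and $j(0)=0$. Its sublevel sets are closed by Fatou's lemma, since a sequence converging in $V$ has a subsequence converging a.e. Hence $(\pi)$ has exactly one solution. ∎

### 2.4. Comments on the preceding proofs

Theorem 2.1 combines Theorems 2.1 and 2.2 of CHAN–GLOWINSKI [1]. The equivalence amounts to a description of the subdifferential of $j$, a subject studied in BREZIS [1]. Truncation followed by Fatou's lemma, as in part (i), is the mechanism behind the theorem of BREZIS–BROWDER [1] on $L^1\cap H^{-1}$, which we do not invoke. Lemma 2.1 is the usual proof of the chain rule in $H^1_0$. The difference quotients of part (ii) also appear in CHAN–GLOWINSKI [1]. Applying monotone convergence to them makes it unnecessary to establish the integrability of $u\phi(u)$ beforehand.

## 3. THE FINITE ELEMENT APPROXIMATION

### 3.1. The discrete problem

Now let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain. Let $\mathcal T_h$ be a conforming triangulation of $\Omega$ whose longest edge has length $h$. Let $V_h\subset V$ consist of the continuous functions that are affine on each triangle and vanish on $\partial\Omega$.

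Denote by $M_i$ the vertices, including those on the boundary, and by $\psi_i$ the corresponding hat functions. Thus $\psi_i\ge0$ and $\sum_i\psi_i=1$. Put

$$m_i=\int_\Omega\psi_i\,dx,\qquad j_h(v_h)=\sum_i m_i\,\Phi(v_h(M_i)).$$

The discrete problem is to find $u_h\in V_h$ such that

$$a(u_h,v_h)+\sum_i m_i\,\phi(u_h(M_i))\,v_h(M_i)=\langle f,v_h\rangle\qquad\forall v_h\in V_h. \tag{$P_h$}$$

The weight $m_i$ is one third of the total area of the triangles meeting at $M_i$. This is the area of the barycentric cell around $M_i$, so $(P_h)$ is exactly the scheme of CHAN–GLOWINSKI [1, Sec. 3.1].

The functional $j_h$ is convex and $C^1$ on $V_h$, and the sum in $(P_h)$ is its derivative at $u_h$ in the direction $v_h$. Consequently $(P_h)$ is equivalent to

$$a(u_h,v_h-u_h)+j_h(v_h)-j_h(u_h)\ge\langle f,v_h-u_h\rangle\qquad\forall v_h\in V_h. \tag{$\pi_h$}$$

It has exactly one solution, by the Hilbert space theorem quoted in Sec. 2.3.

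### 3.2. Strong convergence of the discrete solutions

**Theorem 3.1 (Chan–Glowinski).** *Let $\Omega$ be a bounded polygonal domain, and let $a$, $f$, $\phi$ be as in Sec. 2.1. Suppose that all angles of the triangulations $\mathcal T_h$ are at least $\theta_0>0$, with $\theta_0$ independent of $h$. Then the solutions $u$ of (P) and $u_h$ of $(P_h)$ satisfy*

$$\lim_{h\to0}\|u_h-u\|=0 .$$

**Proof.** **(i) Two bounds for $u_h$.** Take $v_h=u_h$ in $(P_h)$. Since $t\phi(t)\ge0$, we obtain

$$\|u_h\|\le\|f\|_*/\alpha. \tag{3.1}$$

Next, $u_h=\sum_i u_h(M_i)\psi_i$ is at each point a convex combination of its nodal values. Jensen's inequality gives $\Phi(u_h)\le\sum_i\Phi(u_h(M_i))\psi_i$, and integration gives

$$j(u_h)\le j_h(u_h). \tag{3.2}$$

**(ii) An error inequality.** By Theorem 2.1, $u$ solves $(\pi)$. Adding $(\pi)$, with $v=u_h$, to $(\pi_h)$ and rearranging, we find

$$\begin{aligned}a(u_h-u,u_h-u)\le{}& a(u_h,v_h-u)-\langle f,v_h-u\rangle\\&+\big[j_h(v_h)-j(u)\big]+\big[j(u_h)-j_h(u_h)\big].\end{aligned}$$

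All terms are finite, and the last bracket is nonpositive by (3.2). With $K=(1+\beta/\alpha)\|f\|_*$, it follows from (2.1) and (3.1) that

$$\alpha\|u_h-u\|^2\le K\|v_h-u\|+j_h(v_h)-j(u)\qquad\forall v_h\in V_h. \tag{3.3}$$

**(iii) Choice of $v_h$.** Fix $\varepsilon>0$ and choose $v\in\mathcal D(\Omega)$ satisfying (2.3). Let $r_hv=\sum_i v(M_i)\psi_i\in V_h$ be its interpolant. The standard interpolation estimate (CIARLET [1, Ch. 3]) reads

$$\|r_hv-v\|\le C(\theta_0)\,h\,|v|_{H^2(\Omega)}. \tag{3.4}$$

The function $\Phi(v)$ is uniformly continuous, and $|x-M_i|\le h$ on the support of $\psi_i$. Therefore

$$j_h(r_hv)-j(v)=\sum_i\int_\Omega\big[\Phi(v(M_i))-\Phi(v(x))\big]\psi_i(x)\,dx\longrightarrow0\qquad(h\to0).$$

Taking $v_h=r_hv$ in (3.3), we conclude that

$$\alpha\limsup_{h\to0}\|u_h-u\|^2\le K\|v-u\|+j(v)-j(u)\le(K+1)\varepsilon .$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

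**Remark 3.1.** The original proof also shows that $j_h(u_h)\to j(u)$, and this is recovered as follows. From $(\pi)$ with $v=u_h$, together with (3.2) and the theorem, we get $j(u)\le\liminf j_h(u_h)$. With $v$ as in part (iii), $(\pi_h)$ gives $j_h(u_h)\le j_h(r_hv)+K\|r_hv-u_h\|$. Hence $\limsup j_h(u_h)\le j(u)+(K+1)\varepsilon$ for every $\varepsilon>0$.

**Remark 3.2.** The dimension and the angle condition were used only to ensure that $r_hv\to v$ in $V$ for $v\in\mathcal D(\Omega)$. The same proof therefore applies to shape-regular simplicial meshes of a bounded polyhedron in $\mathbb R^N$.

## 4. COMPARISON WITH THE ORIGINAL PROOF

For the convergence theorem, Chan and Glowinski first extract a weak limit of the $u_h$ and apply the compact embedding of $H^1_0$ in $L^2$. They compare $u_h$ with a piecewise constant function, identify the limit by a density argument, and then make a second series of limit passages to obtain strong convergence. Here (3.2) disposes of the nonlinear terms in $u_h$ at fixed $h$. The only limits in $h$ that remain concern the interpolation and the Riemann sums of one fixed smooth function.

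This saving is not paid for in the continuous problem. There the original proof uses a sequence of auxiliary obstacle problems, three intermediate characterizations of $u$, and a weak-$*$ density lemma based on lattice operations and mollification. These are replaced by Lemma 2.1 and parts (i) and (ii) of the proof of Theorem 2.1.

Given solutions of (P) and $(P_h)$, the entire convergence argument consists of Lemma 2.1 with its corollary, part (i) of the proof of Theorem 2.1, and Section 3. The quoted Hilbert space theorem is needed only to know that these solutions exist and are unique.
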